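# The Approximability of Learning Two-Part Tariffs with Limited Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A menu of two-part tariffs lets a buyer choose among several combinations of a fixed fee and a per-unit fee. We study learning revenue-maximizing menus of length $L$ for $M$ markets that share a limited supply. Previous algorithms take time exponential in $L$, even for one buyer, and the problem with many markets is NP-hard. We give an efficient polynomial-time approximation scheme for arbitrary valuations, any $L$, any $M$, and any bound on expected demand. We then require demand to fit the supply with high probability, and determine the best ratios achievable in polynomial time when each buyer is small relative to the supply. For independent buyers the ratio is arbitrarily close to $1$. If a hidden state can multiply the frequency of any kind of buyer by up to $\Lambda$, the threshold is exactly $1/\Lambda$. Under Gap-ETH, beating it requires a running time whose exponent is linear in $L$. If each market has a fixed valuation distribution but the market sizes are arbitrarily correlated, the threshold is exactly $1/2$.

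## 1 Introduction

Under a *two-part tariff (TPT)*, a buyer pays once for access and then pays for each unit she consumes. Electricity, car sharing, and cloud computing are sold this way, often through a menu of plans that varies by region. In each case the regions may draw on one limited capacity, and prices are fixed before demand is known. The connection between such tariffs and peak demand is an old subject [Lewis, 1941].

Balcan, Prasad, and Sandholm [2020] gave the first algorithms for learning TPT menus from samples of buyers' valuations. With $N$ samples, $n$ buyers, and $K$ units, they find the best length-$L$ menu in time $(nNK)^{O(L)}$. They also show that the problem is NP-hard for many markets. They ask whether the exponential dependence on $L$ can be improved, and which properties of the valuation distributions allow polynomial-time algorithms for segmented markets.

We answer both questions with matching algorithms and lower bounds. The main obstacle is that limited supply defeats the usual way of rounding prices. A small discount protects revenue from rounding errors, but it can raise demand enormously. A small markup can destroy the revenue. We show that a discount combined with one market-clearing surcharge controls both, and keeps the menu a list of $L$ tariffs.

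### 1.1 Problem Formulation

The seller has $K$ units. A *profile* lists at most $n$ buyers. Each has a market in $\{1,\dots,M\}$ and a valuation $v:\{0,\dots,\kappa\}\to[0,1]$ with $v(0)=0$. Here $\kappa\le K$ is the largest quantity that a buyer considers. Valuations need not be monotone or concave. The seller sees $N$ independent profiles from an unknown distribution $\mathcal D$.

A *menu* is a list of at most $L$ tariffs $(a,b)$ with $a,b\ge0$. Its price function is $P(0)=0$ and $P(q)=\min_{(a,b)}(a+bq)$ for $q\ge1$. Thus $P(q)$ is nondecreasing and $P(q)/q$ is nonincreasing. We may assume $L\le\kappa$.

Each buyer maximizes $v(q)-P(q)$. The seller may split indifferent buyers by fixing $\theta\in[0,1]$. Each buyer then independently takes her largest optimal quantity with probability $\theta$, and her smallest otherwise. The customary rule is $\theta=1$. If valuations have densities, $\theta$ plays no role.

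A *scheme* $\mathbf p$ gives each market a menu and a value of $\theta$. Let $\mathrm{Rev}(\mathbf p)$ and $\mathrm{Dem}(\mathbf p)$ be the expected total payment and quantity, and let
$$R(x)=\sup\{\mathrm{Rev}(\mathbf p):\mathrm{Dem}(\mathbf p)\le x\}.$$
Hats denote the same quantities for the uniform distribution on the samples.

A scheme *overflows* when more than $K$ units are demanded. We describe correlation by a hidden *state*, conditional on which the buyers are independent. Every distribution has such a description, since the state can be the profile itself. Our benchmark is
$$\mathrm{OPT}=\sup\{\mathrm{Rev}(\mathbf p):\mathbf p\text{ overflows with probability at most }1/2\text{ in every state}\}.$$
In particular, we compete with every scheme that never overflows.

An algorithm *learns with ratio $c$* if, given $\gamma,\rho,\delta\in(0,1/2]$, it returns with probability at least $1-\delta$ a scheme with overflow probability at most $\rho$ and revenue at least $c\cdot\mathrm{OPT}-\gamma$. Forfeiting all payments on an overflow would cost at most $\rho n$ more.

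For an accuracy parameter $\varepsilon\le1/10$, we call the algorithm *efficient* if it uses $\mathrm{poly}(n,M,K,\frac1\varepsilon,\frac1\gamma,\frac1\rho,\log\frac1\delta)$ samples, and its running time is $2^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ times such a polynomial. We call the buyers *small* if
$$K\ \ge\ 3\kappa\,\varepsilon^{-2}\ln(2/\rho).\tag{1}$$
This condition does not involve $n$, $M$, or $L$. Some such condition is needed for our benchmark. With $K=\kappa=1$ and one market of many buyers of value $1$, OPT is a constant, while overflow probability $\rho$ forces revenue $O(\sqrt\rho)$.

### 1.2 Summary of the Contributions of this Paper

In Section 2 we compute a $(1-\varepsilon)$-approximation to $\widehat R(x)$ in time $f(\varepsilon)$ times a fixed polynomial (Theorem 1). This requires no assumption on the samples or on $\kappa$, and neither $L$ nor $x$ is relaxed. The single-buyer and unlimited-supply problems of Balcan et al. [2020] are special cases.

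In Section 3 we prove the following for small buyers.

| Distribution | Efficiently learnable ratio | Hard ratio |
|---|---|---|
| Independent buyers | $1-O(\varepsilon)$ (Theorem 2) | none |
| Peak ratio $\Lambda>1$ | $(1-O(\varepsilon))/\Lambda$ (Theorem 2) | any constant above $1/\Lambda$, even for $M=1$ (Theorem 3) |
| Correlated market sizes | $(1-O(\varepsilon))/2$ (Theorem 4) | any constant above $1/2$, even for $L=1$ (Theorem 5) |

Theorem 3 also shows that, under Gap-ETH, the exponent in $(nNK)^{O(L)}$ is optimal up to a constant factor, already for two samples. So $L$ can be removed from the exponent below the ratio $1/\Lambda$, and cannot be removed above it.

Finally, we show that segmenting small, identically distributed buyers can at most double revenue. We also give a constant-factor algorithm for independent buyers of any size.

### 1.3 Additional Related Research

Balcan, Sandholm, and Vitercik [2018] bound the sample complexity of TPT menus. Balcan, Seiler, and Sharma [2024] give output-sensitive exact algorithms. Balcan and Beyhaghi [2024] obtain additive error $\varepsilon$ for one buyer in time $(KL/\varepsilon)^{O(L)}$. These algorithms are exponential in $L$ in the worst case. Dughmi, Han, and Nisan [2014] prove hardness of approximation for short menus of lotteries.

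The closest approximation scheme is that of Chawla et al. [2022] for ordered items. It finds a near-optimal unrestricted price function for one buyer, with an exponent that depends on $\varepsilon$. It does not handle concavity of prices, a bound on menu length, or limited supply. We borrow their idea of dynamic programming over price scales, together with the shifting technique of Hochbaum and Maass [1985].

Discounting to repair approximate incentives is an idea attributed to Nisan [Chawla et al., 2007; Balcan et al., 2008]. Daskalakis and Weinberg [2012] and Rubinstein and Weinberg [2015] combine discounts with VCG prices on a matching in order to preserve a distribution of outcomes. Lemma 1 is in that spirit, but adds only a single per-unit fee, which keeps us within TPTs.

Relaxing supply to hold in expectation is standard [Alaei, 2014]. A factor of two between uniform and discriminatory prices is known for identically distributed unit-demand buyers [Dütting et al., 2016]. Recent work on limited supply studies short price lists [Jin and Li, 2026] and learning per-unit resource prices [Teng and Wang, 2026].

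## 2 An Algorithm for Near-Optimal TPT Structures

We first show that it suffices to find menus together with approximately optimal purchases. We then show that approximate optimality can be checked one price scale at a time, which leads to a dynamic program.

### 2.1 Discounting and Clearing the Market

Call $z$ a *$\tau$-response* of buyer $v$ to $P$ if $v(z)-(1-\tau)P(z)\ge v(q)-P(q)$ for all $q$.

**Lemma 1.** *Fix a menu for each market, and assign each buyer a possibly random $\tau$-response. Let $R_0$ and $D_0$ be the expected total price and quantity assigned. Let $\alpha\in(0,1)$ and $x\ge\alpha D_0$. There are $\lambda\ge0$ and $\theta$ such that replacing every tariff $(a,b)$ by $(\alpha a,\alpha b+\lambda)$ gives a scheme with*
$$\mathrm{Dem}\le x\qquad\text{and}\qquad\mathrm{Rev}\ge\alpha\Big(1-\frac{\tau}{1-\alpha}\Big)R_0 .$$
*On a set of samples, $\lambda$ and $\theta$ can be found in polynomial time.*

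*Proof.* The new price function is $\alpha P(q)+\lambda q$. Suppose a buyer was assigned $z$ and now buys $q$. Add the inequalities
$$v(z)-(1-\tau)P(z)\ge v(q)-P(q),\qquad v(q)-\alpha P(q)-\lambda q\ge v(z)-\alpha P(z)-\lambda z .$$
This gives $(1-\alpha)P(q)\ge(1-\alpha-\tau)P(z)+\lambda(q-z)$. Her payment therefore satisfies
$$\alpha P(q)+\lambda q\ \ge\ \alpha\Big(1-\frac{\tau}{1-\alpha}\Big)P(z)+\frac{\lambda}{1-\alpha}\,(q-\alpha z).\tag{2}$$

Let $D^-(\lambda)$ and $D^+(\lambda)$ be the expected demands for $\theta=0$ and $\theta=1$. A buyer's smallest optimal quantity is nonincreasing and right-continuous in $\lambda$, and its left limit is her largest optimal quantity. By bounded convergence, $D^-$ and $D^+$ are related in the same way. Both vanish for $\lambda>1$.

Take the least $\lambda\ge0$ with $D^-(\lambda)\le x$. If $\lambda=0$, take $\theta=0$. Otherwise $D^+(\lambda)\ge x$, and some $\theta$ makes expected demand exactly $x\ge\alpha D_0$. In both cases the last term of (2), summed over buyers, has nonnegative expectation.

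On samples, $\lambda$ is zero or one of the $O(nN\kappa^2)$ values at which some buyer is indifferent between two quantities. ∎

Taking $\tau=0$ gives $R(\alpha y)\ge\alpha R(y)$. Hence, for every distribution and all $x>0$ and $y\ge0$,
$$R(y)\le\max\{1,y/x\}\,R(x).\tag{3}$$

### 2.2 Separating the Price Scales

Fix the samples and a bound $x\in(0,n\kappa]$. Rescale so that the largest sampled value is $1$. Set
$$h=\lceil16/\varepsilon\rceil,\qquad\eta=1/h,\qquad\zeta=\eta^2,\qquad p_0=\frac{\eta x}{n^2N\kappa^2}.$$
Let $G$ be the geometric sequence with first term $\zeta p_0/(8\kappa)$ and ratio $1+\zeta/8$, stopped at its first term that is at least $2$. A *grid menu* has all its fees in $G$.

We describe a grid menu by labeling each $q\in\{1,\dots,\kappa\}$ with a cheapest tariff $t_q$, viewed as an affine function. The labels satisfy
$$t_q(q)\le t_{q+1}(q)\qquad\text{and}\qquad t_{q+1}(q+1)\le t_q(q+1).\tag{4}$$
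Conversely, suppose a labeling satisfies (4). Then $t_{i+1}-t_i$ is nonnegative up to $i$ and nonpositive from $i+1$ on, so $t_q(q)=\min_it_i(q)$. Every change of label strictly lowers the per-unit fee. Thus labelings that satisfy (4) and have fewer than $L$ changes describe exactly the price functions of grid menus.

For a *shift* $\sigma\in\{0,\dots,h-1\}$ and an integer $j$, let $\pi_j=2^{hj+\sigma}$. The $j$th *block* of a menu is
$$B_j=\{q\ge1:\pi_j\le P(q)<\pi_{j+1}\}.$$
Blocks are intervals. The nonempty ones have consecutive indices because $P(q+1)\le2P(q)$. A *segment* is an interval of quantities with a labeling that satisfies (4) and whose prices all lie in one range $[\pi_j,\pi_{j+1})$.

**Lemma 2.** *For each shift there are at most $\kappa^2|G|^{O(h^3)}$ segments.*

*Proof.* Suppose the label changes from $(a,b)$ at $q$ to $(a',b')$ at $q+1$ inside a segment. Since $b'<b$ and both lie in $G$, we have $b-b'\ge\zeta b/9$. By (4),
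$$a'\ge a+(b-b')q\ge\tfrac{\zeta}{9}(a+bq)\ge\tfrac\zeta9\pi_j .$$
Also $a<a'<\pi_{j+1}$. The range $[\zeta\pi_j/9,\pi_{j+1})$ contains $O(h^3)$ points of $G$, so there are $O(h^3)$ changes. Given two distinct labels, (4) leaves at most two positions for the change between them. ∎

Fix a buyer and a grid menu, and let $u(q)=v(q)-P(q)$. For $q\le\max B_j$, define the *local utility*
$$u_j(q)=\begin{cases}v(q)-P(q)&\text{if }q\in B_{j-1}\cup B_j,\\ v(q)&\text{otherwise.}\end{cases}$$
Since $2^{-h}\le\zeta/2$,
$$u(q)\le u_j(q)\le u(q)+\pi_{j-1}\le u(q)+\tfrac\zeta2\pi_j.\tag{5}$$

In each nonempty block the buyer will be assigned one *admissible option*.

- *Taking* $z\in B_j$ is admissible if $u_j(z)+\zeta P(z)\ge u_j(q)$ for all $q\le\max B_j$. It has *credit* $P(z)-\pi_j$ and *load* $z$.
- *Passing* is admissible if $u_j(q)\le\max_{0\le q'<\min B_j}u_j(q')+\zeta P(q)$ for all $q\in B_j$. It has zero credit and zero load.

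Admissibility in $B_j$ depends only on the segments on $B_{j-1}$ and $B_j$. We impose no consistency on a buyer's options in different blocks. The next two lemmas show that none is needed.

**Lemma 3.** *Assign a buyer an admissible option in every block. Let $z$ be the largest quantity she takes, or $0$ if she always passes. Then $z$ is a $7\zeta$-response to $(1+6\zeta)P$. Her total credit is at most $P(z)$, and her total load is at least $z$.*

*Proof.* Let $U_j=\max_{q\le\max B_j}u(q)$ and let $z\in B_J$. If $z=0$, let $J$ be the index just before the first block and put $U_J=0$. By admissibility and (5), $u(z)+\zeta P(z)\ge U_J$.

In each block $j>J$ she passes, so (5) gives $u(q)\le U_{j-1}+2\zeta P(q)$ for $q\in B_j$. In particular, $U_j\le U_{j-1}+2\zeta\pi_{j+1}$. Hence for $q\in B_j$ with $j>J$,
$$u(q)\le U_J+2\zeta\big(P(q)+\pi_j+\pi_{j-1}+\cdots\big)\le U_J+6\zeta P(q).$$
It follows that $v(z)-(1-\zeta)P(z)\ge v(q)-(1+6\zeta)P(q)$ for every $q$. This proves the first claim, since $(1-7\zeta)(1+6\zeta)\le1-\zeta$.

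The credit in a block $j<J$ is at most $\pi_{j+1}-\pi_j$, so the credits sum to at most $P(z)$. The claim about load is immediate. ∎

From now on, total credit and load are summed over the buyers of a profile and averaged over the samples.

**Lemma 4.** *Let $\mathbf p^*$ be a scheme with $\widehat{\mathrm{Dem}}(\mathbf p^*)\le x$. There are grid menus, a shift, and random admissible options whose expected total load is at most $(1+6\eta)x$ and whose expected total credit is at least $(1-6\eta)\big(\widehat{\mathrm{Rev}}(\mathbf p^*)-\eta\widehat R(x)\big)$.*

*Proof.* The tariff $(1,0)$ with $\theta=1$ earns at least $1/N$ and sells at most $n\kappa$ units. By (3), $\widehat R(x)\ge x/(nN\kappa)$. The markets in which $\mathbf p^*$ prices one unit below $p_0$ together earn at most $n\kappa p_0\le\eta\widehat R(x)$. Close them by offering only the tariff $(2,0)$. Lower every fee above $2$ to $2$, which changes no purchase.

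Write $P^*$ for the resulting price function of a market. Round each fee up to $G$. Since $P^*(q)\ge p_0$ for $q\ge1$, the rounded price function $P$ satisfies $P^*\le P\le(1+\zeta/2)P^*$.

Fix a buyer and a block $B_j$ of $P$. Let $z$ maximize $v-P^*$ over $\{0,\dots,\max B_j\}$. Then
$$u(z)+\tfrac\zeta2P(z)\ge u(q)\qquad\text{for all }q\le\max B_j .$$
If $z\in B_j$, then (5) and $\pi_j\le P(z)$ show that taking $z$ is admissible. Otherwise $z<\min B_j$, and every $q\in B_j$ has $u_j(q)=u(q)\le u_j(z)+\zeta P(q)$. So passing is admissible.

Condition on the buyer's purchase $q^*$ under $P^*$. Assign her the options just described, using $z=q^*$ whenever $q^*\le\max B_j$. If $q^*=0$, she always passes. Otherwise let $q^*\in B_J$ and $r=\pi_J/P(q^*)$. She takes $q^*$ in $B_J$ and passes in all later blocks, so her credit is at least $(1-r)P^*(q^*)$.

Any $z\in B_j$ with $j<J$ satisfies
$$z\le q^*\,\frac{P(z)}{P(q^*)}\le q^*\,\frac{\pi_{j+1}}{P(q^*)},$$
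because $P(q)/q$ is nonincreasing. So her load is at most $(1+2r)q^*$.

As $\sigma$ varies, $\pi_J$ runs through the $h$ largest powers of two not exceeding $P(q^*)$. The average of $r$ over shifts is thus at most $2\eta$. Consequently, the fraction of revenue lost, plus the excess load divided by $x$, averages at most $6\eta$. For some shift, both are at most $6\eta$. ∎

### 2.3 An Efficient Algorithm for Menus of Any Length

Given a segment, its predecessor in the same market (if any), and a quota $y$, the *block LP* assigns each sampled buyer of that market a probability distribution over her admissible options. It maximizes total credit subject to total load at most $y$. Its value is $-\infty$ if it is infeasible. Algorithm 1 joins these linear programs together.

> **Algorithm 1** TPT Scheme with Bounded Expected Demand
>
> **Input:** Samples, menu length $L$, bound $x$, accuracy $\varepsilon$
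>
> **Output:** A scheme with empirical demand at most $x$
>
> 1. For each shift, build a directed acyclic graph. A node records the current market, its latest segment, the number of its tariffs used so far, and the total quota used so far. Quotas are multiples of $\eta x/(M\kappa)$.
> 2. An arc appends a segment and gives it a quota. The new segment must begin at the next quantity, lie in the next price range, and satisfy (4) at the boundary. At the start, or when a market has been labeled up to $\kappa$, the arc instead begins the next market at quantity $1$. The arc's weight is the value of its block LP.
> 3. Over all shifts, find a heaviest path that completes all markets, with at most $L$ tariffs in each and total quota at most $(1+7\eta)x$.
> 4. Multiply all fees on this path by $1+6\zeta$.
> 5. Apply Lemma 1 with $\alpha=1/(1+7\eta)$ and bound $x$, and return the result.

**Theorem 1.** *Algorithm 1 returns a scheme with at most $L$ tariffs per market, empirical demand at most $x$, and empirical revenue at least $(1-\varepsilon)\widehat R(x)$. Its running time is $2^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ times a fixed polynomial in the input length and $1/x$.*

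*Proof.* Take the solution from Lemma 4 and round each block's load up to a quota. There are at most $M\kappa$ blocks, so this adds at most $\eta x$. Taking the supremum over $\mathbf p^*$, the path in Step 3 has weight at least $(1-7\eta)\widehat R(x)$.

Draw each buyer's options from the LP solutions along this path. Lemma 3 gives $7\zeta$-responses to the menus of Step 4, with $R_0\ge(1-7\eta)\widehat R(x)$ and $D_0\le x/\alpha$. We have $7\zeta/(1-\alpha)=\eta(1+7\eta)\le2\eta$. So Lemma 1 yields demand at most $x$ and revenue at least
$$(1-7\eta)^2(1-2\eta)\widehat R(x)\ge(1-\varepsilon)\widehat R(x).$$

The proof of Lemma 2 also enumerates the segments, so the running time is a fixed polynomial times $|G|^{O(h^3)}$. Here $|G|=O(h^2\ln X)$ for some $X$ polynomial in $h$, $n$, $N$, $\kappa$, and $1/x$. The inequality $(\ln X)^k\le k^kX$ gives $|G|^{O(h^3)}\le2^{O(h^3\log h)}X$. ∎

## 3 Market Segmentation with Limited Supply

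We now require demand to fit the supply with high probability. We use two standard facts.

**Lemma 5.** *With $\mathrm{poly}(n,M,\kappa,1/\xi,\log(1/\delta))$ samples, the following holds with probability at least $1-\delta$. For every scheme, the expected revenue and demand, in each market and in total, are within $\xi$ of their empirical values. The same holds for the number of purchasers and for the revenue from purchases of at most $K/2$ units.*

*Proof.* Fix a market, a profile, and $\theta\in\{0,1\}$. The $O(n\kappa^2L^2)$ indifference hyperplanes cut the fee space $\mathbb R^{2L}$ into faces, and each listed quantity is affine on each face. As in Balcan et al. [2018], the resulting function classes have pseudo-dimension $O(L\log(2n\kappa L))$. They are bounded by $n\kappa$. Apply uniform convergence [Anthony and Bartlett, 1999] with accuracy $\xi/M$ in each market. Other values of $\theta$ give convex combinations. ∎

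**Lemma 6.** *Assume (1). Let $Y$ be a sum of independent variables in $[0,\kappa]$, with mean $\mu$. If $\mu\le(1-\varepsilon)K$, then $\Pr[Y>K]\le\rho/2$. If $\Pr[Y>K]\le1/2$, then $\mu\le(1+\varepsilon)K$.*

*Proof.* If $\mu\le(1-\varepsilon)K$, Chernoff's bound gives $\Pr[Y>K]\le e^{-\varepsilon^2K/(3\kappa)}\le\rho/2$. If $\mu\ge(1+\varepsilon)K$, it gives the same bound for $\Pr[Y\le K]$, and $\rho/2<1/2$. ∎

### 3.1 Independent and Correlated Buyers

We say that $\mathcal D$ has *peak ratio* at most $\Lambda$ if, for every state $s$ and every set $T$ of market–valuation pairs,
$$\mathbb E[\text{number of buyers in }T\mid s]\le\Lambda\cdot\mathbb E[\text{number of buyers in }T].$$
Independent buyers have peak ratio $1$, even if their distributions differ. A mixture of product distributions, each of weight at least $1/\Lambda$, has peak ratio at most $\Lambda$. The uniform distribution on $N$ profiles has peak ratio at most $N$. We treat $\Lambda$ as a known constant. The seller never observes the state.

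**Theorem 2.** *For small buyers and peak ratio at most $\Lambda$, there is an efficient algorithm that learns with ratio $(1-5\varepsilon)/\Lambda$.*

*Proof.* Apply Lemma 5 with $\xi=\min\{\gamma/2,\varepsilon/\Lambda\}$, and run Algorithm 1 with $x=(1-2\varepsilon)K/\Lambda$. The output has expected demand at most $(1-\varepsilon)K/\Lambda$. Its expected demand in any state is therefore at most $(1-\varepsilon)K$. By Lemma 6, it overflows with probability at most $\rho$ in every state.

Let $\mathbf p^*$ be any scheme allowed in the definition of OPT. By Lemma 6, its expected demand is at most $(1+\varepsilon)K$ in every state. Hence $\widehat{\mathrm{Dem}}(\mathbf p^*)\le(1+2\varepsilon)K$. By (3) and Theorem 1, the output has revenue at least
$$(1-\varepsilon)\,\frac{1-2\varepsilon}{(1+2\varepsilon)\Lambda}\big(\mathrm{Rev}(\mathbf p^*)-\xi\big)-\xi\ \ge\ \frac{1-5\varepsilon}{\Lambda}\mathrm{Rev}(\mathbf p^*)-\gamma.\qquad∎$$

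This algorithm uses at most a $1/\Lambda$ fraction of the supply on average. One might hope to do better by steering sales toward buyers who do not cause the peaks. We show that this is computationally infeasible.

Consider distinguishing graphs on $w$ vertices that have an independent set of size $k$ from those that have none of size $r$. For every constant $\beta>0$, this is NP-hard with $r=\lceil\beta k\rceil$ [Zuckerman, 2007]. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), there are constants $c_0,r_0>0$ such that, for all fixed $k\ge r\ge r_0$, it cannot be done in time $O(w^{c_0r})$ [Chalermsook et al., 2017].

**Theorem 3.** *Fix a rational $\Lambda>1$ and a constant $c>1/\Lambda$. Consider instances with one market, two states, and peak ratio at most $\Lambda$, in which $K/\kappa$ exceeds any prescribed constant.*

1. *No polynomial-time algorithm learns with ratio $c$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
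2. *Under Gap-ETH, there is $c'>0$ such that, for every sufficiently large fixed $L$, no algorithm learns with ratio $c$ in time $O((nK)^{c'L})$.*

*Both claims hold for constant $\gamma,\rho,\delta$, and even when the benchmark is restricted to schemes that never overflow.*

*Proof.* Let $1/\beta$ and $t\ge5/\beta^2$ be large integer constants. Given a graph on $\{1,\dots,w\}$ and an integer $k$, set
$$L=k+1,\qquad\kappa=2w^3/\beta,\qquad K=(1+\beta)kt\kappa,\qquad A=\kappa/\beta,\qquad g(q)=Aq-q^2 .$$
There are two kinds of buyers.

- *Vertex buyer $i$* has value $0$ for $q<i$, value $g(i)$ for $i\le q<\kappa$, and value $g(\kappa)+\frac13$ for $q=\kappa$.
- *Edge buyer $\{i,j\}$* values each $q<\kappa$ at the larger of the values of vertex buyers $i$ and $j$. She values $\kappa$ units at $g(\kappa)+\frac23$.

Every valuation satisfies $v(q)\le Aq$, so dividing by $A\kappa$ puts all values in $[0,1]$. We compute before this rescaling.

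The *off-peak* profile has $t$ copies of each vertex buyer. The *peak* profile also has $2kt$ copies of each edge buyer, and occurs with probability $1/\Lambda$. The peak ratio is at most $\Lambda$. There are $n\le2ktw^2$ buyers, so $nw\le\beta kt\kappa$. Put $W=Akt\kappa$.

Suppose $I$ is an independent set of size $k$. For each two consecutive elements $y<y'$ of $\{0\}\cup I\cup\{\kappa\}$, offer the tariff
$$yy'+(A-y-y')q=g(q)+(q-y)(q-y').$$
These $k+1$ tariffs have nonnegative fixed fees and positive per-unit fees. They give $P=g$ on $I\cup\{\kappa\}$, and $P\le g-1$ at every other positive quantity.

The vertex buyers in $I$ buy $\kappa$ units, since nothing else gives them positive utility. Every other buyer has a vertex outside $I$. She gets utility at least $1$ at that quantity, against at most $\frac23$ at $\kappa$, and so buys at most $w$ units. Demand never exceeds $kt\kappa+nw\le K$. Revenue is at least $kt\,g(\kappa)=(1-\beta)W$.

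Now suppose that every independent set has size below $\beta k$. Consider any scheme with overflow probability at most $\rho=1/(2\Lambda)$. It overflows with probability at most $1/2$ at the peak. Let $J$ be the set of vertices whose buyers have $\kappa$ among their optimal quantities.

If $J$ contained both ends of an edge, then $\kappa$ would be that edge buyer's only optimal quantity. Her $2kt$ copies would force an overflow at the peak. So $J$ is independent. A buyer who takes fewer than $\kappa$ units pays at most $Aw$, so off-peak revenue is at most $|J|tA\kappa+nAw\le2\beta W$.

By Lemma 6, applied with $\beta$ and $1/2$ in place of $\varepsilon$ and $\rho$, expected peak demand is at most $(1+\beta)K$. Peak revenue is thus at most $(1+\beta)^2W$. In total, the scheme earns at most
$$\Big(\frac{(1+\beta)^2}{\Lambda}+2\beta\Big)W .$$

For small $\beta$, this is less than $(c(1-\beta)-\beta)W$. After rescaling, $W=kt\ge1$. We can therefore distinguish the two cases by running the learner with $\gamma=\beta$ and $\delta=1/3$, and computing the revenue of its output. This proves the first claim. For fixed $k$ we have $nK=O(w^5)$, so the second follows with $c'=c_0\beta/20$. ∎

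**Remark.** When $\Lambda=N$, this distribution is uniform on $N$ samples. The proof is unaffected if each valuation is extended as a constant from $\kappa$ to $K$ units and feasibility is required on every sample. Thus the one-market empirical problem of Balcan et al. [2020] is NP-hard to approximate beyond $1/N$, for every fixed $N\ge2$. Under Gap-ETH, their exponent $O(L)$ cannot be replaced by $o(L)$.

### 3.2 Markets with Correlated Sizes

The hard instances of Balcan et al. [2020] have a different kind of correlation. Each market has a fixed valuation, and the samples differ only in which markets are populated.

We say that $\mathcal D$ has *correlated market sizes* if the state is the vector $z=(z_1,\dots,z_M)$ of the numbers of buyers in the markets and, given $z$, the buyers in market $m$ are drawn independently from a fixed distribution $F_m$. The distribution of $z$ is arbitrary, so the peak ratio is unbounded.

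**Theorem 4.** *For small buyers and correlated market sizes, there is an efficient algorithm that learns with ratio $(1-7\varepsilon)/2$.*

*Proof.* Let $\nu=\gamma/(4M)$ and $\xi=\varepsilon\nu/(2n\kappa)$. Let $\bar n_m$ and $\hat n_m$ be the true and empirical means of $z_m$. With polynomially many samples, the following hold together with probability at least $1-\delta$:

- the conclusion of Lemma 5;
- $|\hat n_m-\bar n_m|\le\xi$ for all $m$;
- every halfspace of $\mathbb R^M$ that contains all sampled size vectors has probability at least $1-\rho/2$.

The last item is the VC bound for halfspaces.

Close the markets with $\hat n_m<\nu$. Any scheme earns at most $M(\nu+\xi)\le\gamma/2$ from them. All sums below run over the remaining markets.

If a scheme has expected demand $D_m$ in market $m$, then its expected demand in state $z$ is $\sum_mz_mD_m/\bar n_m$. Since $D_m/\bar n_m\le\kappa$,
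$$\Big|\sum_mz_m\frac{D_m}{\bar n_m}-\sum_mz_m\frac{\widehat D_m}{\hat n_m}\Big|\le\frac{n(1+\kappa)\xi}{\nu}\le\varepsilon.\tag{6}$$

Let $\widehat R_m$ be the function $\widehat R$ for market $m$ alone. For each $y\in\{\xi,2\xi,\dots,\lceil n\kappa/\xi\rceil\xi\}$, use Theorem 1 to compute a number $r_{m,y}$ between $(1-\varepsilon)\widehat R_m(y)$ and $\widehat R_m(y)$. Then solve the following linear program over probability vectors $(\omega_{m,y})_y$, where $x_m=\sum_y\omega_{m,y}\,y$:
$$\max\sum_{m,y}\omega_{m,y}r_{m,y}\qquad\text{subject to}\qquad\sum_mz_m\frac{x_m}{\hat n_m}\le(1+3\varepsilon)K\quad\text{for every sampled }z.$$
Take any benchmark scheme and round each $\widehat D_m$ up to the grid. By Lemma 6, (6), and $n\xi/\nu\le\varepsilon$, this gives a feasible point. So the optimum is at least $(1-\varepsilon)(\mathrm{OPT}-\gamma/2-M\xi)$.

The linear program may mix several quotas in a market, but their mean is at least half as good. Indeed, by (3),
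$$\sum_y\omega_{m,y}\widehat R_m(y)\le\sum_y\omega_{m,y}\Big(1+\frac y{x_m}\Big)\widehat R_m(x_m)=2\widehat R_m(x_m).$$
Let $\alpha=(1-2\varepsilon)/(1+3\varepsilon)\ge1-5\varepsilon$, and run Algorithm 1 on each market with bound $\alpha x_m$. By (3), the resulting empirical revenue is at least $(1-\varepsilon)\alpha/2$ times the optimum of the linear program. The true revenue is therefore at least $(1-7\varepsilon)\mathrm{OPT}/2-\gamma$.

Finally, the halfspace $\{z:\sum_mz_m\alpha x_m/\hat n_m\le(1-2\varepsilon)K\}$ contains every sampled size vector, so it has probability at least $1-\rho/2$. In each of its states, expected demand is at most $(1-\varepsilon)K$ by (6). By Lemma 6, the total overflow probability is at most $\rho$. ∎

For the matching lower bound we use a theorem of Guruswami and Lee [2018]. For all integers $k,d\ge2$ and all $\beta>0$, it is NP-hard to distinguish the following cases for a $dk$-uniform hypergraph $(V,E)$.

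- (i) Some $k$-coloring of $V$ uses every color at least $d-1$ times in every hyperedge.
- (ii) Every set of at least $\beta|V|$ vertices contains a hyperedge.

**Theorem 5.** *For small buyers and correlated market sizes, no polynomial-time algorithm learns with a constant ratio above $1/2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even for $L=\kappa=1$.*

*Proof.* Take a large constant $k$, and let $d=k^2$ and $\beta=1/k^2$. The markets are the vertices. The state is chosen uniformly from $E\cup V$. In the state of a hyperedge, each of its markets has $t$ buyers. In the state of a vertex, that market has one buyer. All other markets are empty.

A buyer in market $m$ has value $d/\bar n_m$ with probability $1/(dk)$, and value $1/\bar n_m$ otherwise. A common polynomial factor rescales these values into $[0,1]$. Let $K=t(d+k+1)$ and $\rho=1/(2|E|+2|V|)$. Choose $t$ so that (1) holds both for the learner's $\varepsilon$ and for $1/(d+k+1)$.

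In case (i), post the low value as the price in a largest color class, and the high value elsewhere. These markets earn $1$ and $1/k$ each, respectively. Revenue is thus at least $(2-1/k)|V|/k$. A hyperedge contains at most $d+k-1$ vertices of any one color, so expected demand in every state is at most $t(d+k)$. By Lemma 6, this scheme is allowed in OPT.

In case (ii), take any scheme with overflow probability at most $\rho$. It overflows with probability at most $1/2$ in every state. Let $y_m$ be the probability that a buyer in market $m$ purchases. By Lemma 6, $\sum_{m\in e}y_m\le d+k+2$ for each hyperedge $e$. So the set of markets with $y_m>(d+k+2)/(dk)$ contains no hyperedge, and has fewer than $\beta|V|$ members.

Market $m$ earns at most $y_m$ if its price is at most the low value, and at most $1/k$ otherwise. Total revenue is therefore at most
$$\Big(\beta+\frac{d+k+2}{dk}\Big)|V|=\big(1+O(1/k)\big)\frac{|V|}k .$$
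The ratio between the two cases tends to $1/2$ as $k$ grows. A learner with a better ratio, run with inverse-polynomial $\gamma$, would distinguish them. ∎

### 3.3 Buyers with Identically Distributed Valuations

Balcan et al. [2020] give a condition on the unknown optimal scheme under which segmenting identically distributed buyers is useless. For small buyers we obtain a tight bound without that condition.

**Corollary 1.** *Suppose the market sizes are fixed, and the buyers are small, independent, and identically distributed. The supremum of revenue over common menus with overflow probability at most $\rho$ is at least $(1-\varepsilon)\mathrm{OPT}/2$. The constant $2$ cannot be improved.*

*Proof.* Let the sizes be $n_m$, with sum $n$. Let $R_1$ be the function $R$ for one buyer, and put $y=(1-\varepsilon)K/n$. By Lemma 6, a common menu with expected demand at most $y$ per buyer overflows with probability at most $\rho$. Such menus earn arbitrarily close to $nR_1(y)$.

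A benchmark scheme with demand $y_m$ per buyer in market $m$ has $\sum_mn_my_m\le(1+\varepsilon)K$. By (3), it earns at most
$$\sum_mn_m(1+y_m/y)R_1(y)\le\frac{2nR_1(y)}{1-\varepsilon}.$$

For tightness, take $\kappa=1$, $d=k^2$, $n=tdk$, and $K=t(d+k+1)$, with $t$ large. Let values be $d$ with probability $1/(dk)$ and $1$ otherwise. Charging $1$ to a market of $n/k$ buyers and $d$ to the others earns $(2-1/k)n/k$. As in Theorem 5, a common price earns at most $(1+O(1/k))n/k$. ∎

### 3.4 Buyers of Arbitrary Size

In their treatment of identically distributed buyers, Balcan et al. [2020] let the seller forfeit all revenue on an overflow, instead of bounding its probability. For that objective, Theorem 1 gives a constant factor without condition (1). We have not optimized the constant.

**Proposition 1.** *Suppose the buyers are independent, $\kappa\le K$ is arbitrary, and an overflow earns nothing. A scheme that earns at least $1/100$ of the optimum, less $\gamma$, can be learned in polynomial time.*

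*Proof.* We first show that no scheme earns more than $3R(K)$. Let $Y_{-j}$ be the total demand of the buyers other than $j$, and choose $j$ to maximize $\Pr[Y_{-j}\le K]$. By independence, the scheme earns at most $\mathrm{Rev}\cdot\Pr[Y_{-j}\le K]$.

Write $\mathbb E\,Y_{-j}=\mu K$. By (3), $\mathrm{Rev}\le(1+\mu)R(K)$, which suffices if $\mu\le2$. The variance of $Y_{-j}$ is at most $\mu K^2$. So if $\mu>2$, Cantelli's inequality gives
$$\Pr[Y_{-j}\le K]\le\frac{\mu}{\mu+(\mu-1)^2}\le\frac2{1+\mu}.$$

Now apply Lemma 5 with $\xi=\min\{1/20,\gamma/2\}$, and run Algorithm 1 with $x=K/5$ and $\varepsilon=1/100$. Split its empirical revenue as $S+T$, where $S$ comes from purchases of at most $K/2$ units. By (3),
$$S+T\ge\frac{0.99}{5.25}\,\widehat R(1.05K)\ge0.18\,R(K)-\xi .$$
This scheme has expected demand at most $K/4$. By Markov's inequality and independence, it earns at least $(S-\xi)/2$.

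Let $c_m$ be its empirical mean number of larger purchases in market $m$, so that $\sum_mc_m\le2/5$. Each such purchase costs between $a_m=P_m(\lfloor K/2\rfloor+1)$ and $2a_m$. Hence some tariff $(a,0)$ with $a\ge a_m$, together with some $\theta$, has exactly $c_m$ empirical purchasers. Close the markets with $c_m=0$.

Under these flat fees, the expected number of purchasers is at most $1/2$. Each purchaser is therefore alone with probability at least $1/2$, and this second scheme earns at least $(T/2-\xi)/2$. Return the first scheme if $2S\ge T$, and the second otherwise. The result earns at least $(S+T)/6-\xi\ge0.03\,R(K)-\gamma$. ∎

## 4 Conclusions and Future Research

We gave an efficient approximation scheme for TPT menus of any length, across any number of markets, under a bound on expected demand. For small independent buyers, it learns a near-optimal scheme that fits the supply with high probability. For two forms of correlation we found the exact approximation thresholds, $1/\Lambda$ and $1/2$. Beyond the first, the exponential dependence on menu length in Balcan et al. [2020] is unavoidable under Gap-ETH.

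Several questions remain. What is the best ratio for independent buyers of arbitrary size? What is the right dependence on $\varepsilon$ in Theorem 1? Can the thresholds be attained when the seller observes only purchases? Finally, inequality (2) extends to several goods with one surcharge per good, but our dynamic program relies on the ordering of quantities. Is there an approximation scheme for tariffs with several per-unit fees, such as time-of-use plans?
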